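# The computational advantage of second-order symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computational advantage, measured in derivative evaluations, is established for Wolfe and Mond–Weir type second-order symmetric duals over closed convex cones. The kernel is assumed to satisfy the bonvexity inequality on the whole space, with $\eta(x,u)=x-u$ and with the Hessian damped by a fixed $\theta\in(0,1]$; the dual pairs are damped in the same way. For smooth, strongly convex–concave kernels in $N$ variables, a randomized method finds feasible solutions with duality gap at most $\varepsilon$. It uses $N^{(1-\theta)/2}$ gradients and $O(1)$ Hessians, up to factors polylogarithmic in $N$, $1/\varepsilon$ and the conditioning, and it solves its quadratic subproblems exactly. For each $\theta<1$, on instances of polynomial conditioning, deterministic methods need about $N/2$ evaluations even with derivatives of all orders, and randomized methods need $N^{\Omega(1-\theta)}$.

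*MSC:* 90C30; 90C47; 90C60; 49N15

*Keywords:* Second-order symmetric duality; Bonvexity; Cones; Oracle complexity; Randomization

## 1. Introduction

In symmetric duality a single kernel $k(x,y)$ generates two programs, each of which is the dual of the other. Such pairs were given by Dorn [13] for quadratic programs, by Dantzig et al. [11] for convex–concave kernels, and by Bazaraa and Goode [4] over cones.

Second-order duals are due to Mangasarian [19], who suggested that they may have a computational advantage over first-order duals. Mond [20] derived their weak duality from the inequality now called bonvexity. Gulati et al. [16] formulated Wolfe and Mond–Weir type second-order symmetric pairs over cones and cited this possible advantage as the motivation of the subject. Their duality theorems do not say whether the inequality behind second-order duality makes a problem easier to solve. This is the question studied here.

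With $\eta(x,u)=x-u$, the undamped inequality admits only quadratic functions (Remark 2.1; see also Zălinescu [25]). We therefore multiply the Hessian by a constant $\theta\in(0,1]$. The resulting class is closed under sums and affine substitutions. For suitable $\theta$ it contains all convex polynomials of a given degree, as well as many nonpolynomial functions. The Hessians of its members may vary by arbitrarily large factors.

Cutting-plane methods solve convex problems with a number of evaluations that is linear in the dimension $N$ and logarithmic in the accuracy [21]. With gradients alone, nearly $N$ evaluations are necessary, even for randomized methods and quadratic functions [5]. Under Lipschitz assumptions on derivatives, second-order methods depend polynomially on the conditioning in high dimension [3], and randomization gives essentially no gain [14]. Fast Newton methods are known when the Hessian controls the function from both sides [15,18], whereas duality provides only a lower bound. The global lower models of [12] give rates polynomial in $1/\varepsilon$. Sublinear iteration counts are known for $\ell_p$ regression with an explicitly given matrix [6,17]. For that special problem the exponent $(p-2)/(3p-2)$ of [17] is smaller than the one obtained below.

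In this paper we show that the lower bound alone gives a sublinear count. For $\theta$-bonvex kernels satisfying the smoothness and strong convexity assumptions of Section 3, both symmetric pairs can be solved with $N^{(1-\theta)/2}$ evaluations, up to logarithmic factors (Theorems 3.2 and 4.2). The main idea is to evaluate Hessians at minimizers of randomly perturbed problems. Weak duality bounds these Hessians from above, while the perturbation bounds their inverses on average. A second ingredient is that the coupling of $x$ and $y$ is bilinear up to a logarithmic error.

For every $\theta<1$, we also prove that randomization is indispensable and that the exponent has the correct order $1-\theta$ (Theorem 5.1). The exact exponent is left open. We know of no earlier sublinear bound for this class, or for saddle point problems with general convex–concave polynomial kernels.

## 2. Notations and preliminaries

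Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones, with polars $C_i^\star=\{w: w^{\mathrm T}x\leqslant0 \text{ for all } x\in C_i\}$. Put $N=n+m$. Euclidean and operator norms are written $|\cdot|$. For a symmetric matrix $P$ we write $P[v]=v^{\mathrm T}Pv$, and $|v|_P=P[v]^{1/2}$ if $P$ is positive definite. Let
$$D_f(x,u)=f(x)-f(u)-\nabla f(u)^{\mathrm T}(x-u).$$

**Definition 2.1.** Let $0<\theta\leqslant1$. A $C^2$ function $f:R^n\to R$ is *$\theta$-bonvex* if, for all $x,u,r\in R^n$,
$$f(x)-f(u)\geqslant(x-u)^{\mathrm T}\{\nabla f(u)+\theta\nabla^2f(u)r\}-\tfrac\theta2\nabla^2f(u)[r].\tag{2.1}$$

Taking $r=0$ and then maximizing over $r$, we see that (2.1) holds exactly when $f$ is convex and
$$D_f(x,u)\geqslant\tfrac\theta2\nabla^2f(u)[x-u]\quad\text{for all }x,u.\tag{2.2}$$

**Definition 2.2.** A convex function $f$ has *growth order* $q\geqslant2$ if
$$D_f(u+sv,u)\geqslant(s/4)^qD_f(u+v,u)\quad\text{for all }u,v\text{ and }0\leqslant s\leqslant1.$$

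A kernel $k:R^n\times R^m\to R$ is said to have either property if every $k(\cdot,y)$ and every $-k(x,\cdot)$ has it.

**Lemma 2.1.** *Let $f$ be $\theta$-bonvex and $q_0=2/\theta$. Then*

(i) $D_f(u,x)\leqslant(q_0-1)D_f(x,u)$,

(ii) *$f$ has growth order $q_0$,*

(iii) $D_f(u-v,u)\leqslant2^{q_0}(q_0-1)D_f(u+v,u)$.

**Proof.** Let $g(t)=D_f(u+tv,u)$ and $\psi(t)=D_f(u,u+tv)=tg'(t)-g(t)$. Since $\psi'=tg''$, inequality (2.2) gives $t\psi'\leqslant q_0\psi$. Hence $\psi(t)\geqslant t^{q_0}\psi(1)$ on $[0,1]$. As $(g/t)'=\psi/t^2$,
$$g(1)=\int_0^1\psi(t)t^{-2}\,dt\geqslant\frac{\psi(1)}{q_0-1},$$
which is (i). Consequently $tg'=g+\psi\leqslant q_0g$, so $g(s)\geqslant s^{q_0}g(1)$ on $[0,1]$. This gives (ii). Finally, by convexity and the last inequality,
$$D_f(u-v,u)\leqslant D_f(u-v,u+v)\leqslant2^{q_0}D_f(u,u+v),$$
and (iii) follows from (i). □

**Remark 2.1.** If $\theta=1$, then (i) makes $D_f$ symmetric. Thus $tg'=2g$, and $f$ is quadratic.

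From now on $2\leqslant q\leqslant2/\theta$. The letters $c$ and $K$ denote small and large positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on a positive lower bound for $\theta$ and on the radius $R$ when a statement contains one.

Let $k$ be a strongly convex–concave $C^2$ kernel that is $\theta$-bonvex and of growth order $q$. For $z=(x,y)$ and $v=(a,b)$ define
$$T(z)=(\nabla_xk(z),-\nabla_yk(z)),\qquad S(z)=\operatorname{diag}(\nabla_{xx}k(z),-\nabla_{yy}k(z)),$$
$$h_z(v)=D_{k(\cdot,y)}(x+a,x)+D_{-k(x,\cdot)}(y+b,y)=k(x+a,y)-k(x,y+b)-T(z)^{\mathrm T}v.$$
The function $h_z$ is $\theta$-bonvex on $R^N$ and has growth order $q$. Direct substitution gives
$$(T(z)-T(z'))^{\mathrm T}(z-z')=h_z(z'-z)+h_{z'}(z-z').\tag{2.3}$$

Let $\|\cdot\|_z$ be the norm with unit ball $\{v:h_z(v)\leqslant1,\ h_z(-v)\leqslant1\}$. The projections of $(a,b)$ onto $(a,0)$ and $(0,b)$ do not increase this norm. By Lemma 2.1(iii), $c\leqslant h_z\leqslant1$ on the unit sphere. Convexity and Definition 2.2 then give
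$$c\min\{\|v\|_z^q,\|v\|_z\}\leqslant h_z(v)\leqslant4^q\max\{1,\|v\|_z^q\}.\tag{2.4}$$

**Lemma 2.2.** *Let $u,z\in R^N$ with $\|z-u\|_u\leqslant R$, where $R\geqslant1$. Then*

(i) $S(z)[v]\leqslant K\|v\|_u^2$ *for all $v$,*

(ii) $h_z(v)\leqslant K\|v\|_u^2$ *if $\|v\|_u\leqslant R$,*

(iii) $h_z(v)\geqslant c\min\{\|v\|_u^q,\|v\|_u\}$ *for all $v$.*

**Proof.** After a translation and the subtraction of an affine function, $u=0$, $k(0)=0$ and $\nabla k(0)=0$. Then $k(x,0)=h_0(x,0)$ and $k(0,y)=-h_0(0,y)$.

Let $z=(x,y)$ and consider the convex function $g(\xi)=k(\xi,y)+k(\xi,-y)$ on $\|(\xi,0)\|_0\leqslant R+1$. Concavity in $y$ and (2.4) give $g(\xi)\leqslant2k(\xi,0)\leqslant K$. Also $g(0)\geqslant-K$, so $g(\xi)\geqslant2g(0)-g(-\xi)\geqslant-3K$. For $\|(a,b)\|_0\leqslant1$, inequality (2.2) and the convexity of $k(\cdot,-y)$ yield
$$\theta\nabla_{xx}k(z)[a]\leqslant k(x+a,y)+k(x-a,y)-2k(x,y)\leqslant g(x+a)+g(x-a)-2g(x)\leqslant8K.$$
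The second block of $S$ is treated in the same way, which proves (i). Integrating (i), with $2R$ in place of $R$, gives (ii).

By (ii), $\|v\|_z\leqslant K\|v\|_u$ for all $v$. In particular $\|u-z\|_z\leqslant KR$. We may therefore exchange $u$ and $z$ and obtain $\|v\|_u\leqslant K\|v\|_z$. Now (iii) follows from (2.4). □

The lemma allows the second variable to be absent, so it applies to the function $h=h_u$ itself. For $\|w\|_u\leqslant R$ and all $v$, it gives
$$\nabla^2h(w)[v]\leqslant K\|v\|_u^2,\qquad D_h(w+v,w)\geqslant c\min\{\|v\|_u^q,\|v\|_u\}.\tag{2.5}$$

We shall also use the following case of the matrix Chernoff inequality [23, Theorem 1.1]. If $Y_1,\dots,Y_J$ are independent symmetric $N\times N$ matrices with $0\preceq Y_j\preceq I$ and $\mathbb EY_j\succeq I/2$, then
$$\Pr\Big\{\frac1J\sum_jY_j\succeq\frac14I\Big\}\geqslant1-Ne^{-J/16}.\tag{2.6}$$

## 3. Wolfe type second-order symmetric duality

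Consider the following pair. For $\theta=1$ it is the Wolfe type pair of [16].

*Primal* (WP$_\theta$):
$$\begin{aligned}&\text{Minimize}&&F(x,y,p)=k(x,y)-y^{\mathrm T}\{\nabla_yk(x,y)+\theta\nabla_{yy}k(x,y)p\}-\tfrac\theta2\nabla_{yy}k(x,y)[p]\\&\text{subject to}&&\nabla_yk(x,y)+\theta\nabla_{yy}k(x,y)p\in C_2^\star,\qquad x\in C_1.\end{aligned}$$

*Dual* (WD$_\theta$):
$$\begin{aligned}&\text{Maximize}&&G(u,v,r)=k(u,v)-u^{\mathrm T}\{\nabla_xk(u,v)+\theta\nabla_{xx}k(u,v)r\}-\tfrac\theta2\nabla_{xx}k(u,v)[r]\\&\text{subject to}&&-\nabla_xk(u,v)-\theta\nabla_{xx}k(u,v)r\in C_1^\star,\qquad v\in C_2.\end{aligned}$$

### 3.1. The duality results

**Theorem 3.1** (*Weak duality*). *Let $k$ be $\theta$-bonvex. If $(x,y,p)$ is feasible for* (WP$_\theta$) *and $(u,v,r)$ is feasible for* (WD$_\theta$)*, then*
$$F(x,y,p)\geqslant\sup_{C_2}k(x,\cdot)\geqslant k(x,v)\geqslant\inf_{C_1}k(\cdot,v)\geqslant G(u,v,r).$$

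**Proof.** We argue as in [16]. Put $w=\nabla_xk(u,v)+\theta\nabla_{xx}k(u,v)r$. For $x'\in C_1$ we have $w^{\mathrm T}x'\geqslant0$, so (2.1) gives $k(x',v)\geqslant G(u,v,r)+w^{\mathrm T}x'\geqslant G(u,v,r)$. The first inequality is symmetric. □

**Remark 3.1.** Definition 2.1 says exactly that the damped second-order dual gives valid bounds under all linear perturbations. Indeed, $(u,r)$ is dual feasible for the unconstrained minimization of $f(x)-b^{\mathrm T}x$ when $b=\nabla f(u)+\theta\nabla^2f(u)r$, and weak duality at this point is (2.1).

A pair of feasible solutions with $F-G\leqslant\varepsilon$ will be called an *$\varepsilon$-certificate*. We make the following assumptions, with $\Lambda\geqslant1$.

(A1) $k$ is a $C^3$, $\theta$-bonvex kernel of growth order $q$. The choice $q=2/\theta$ is always possible.

(A2) $S(z)\succeq\Lambda^{-1}I$ for all $z$.

(A3) $|\nabla^jk(z)|\leqslant\Lambda(1+|z|)^{2/\theta}$ for $j=1,2,3$ and all $z$.

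**Theorem 3.2** (*Computational advantage*). *Assume* (A1)–(A3)*. Let $0<\varepsilon\leqslant1/2$ and $\ell=1+\log(N\Lambda/\varepsilon)$. There is a randomized method that, given the cones and $\theta,q,\Lambda,\varepsilon$, returns $(x,y,p)$ feasible for* (WP$_\theta$) *and $(x,y,r)$ feasible for* (WD$_\theta$)*. With probability at least $1-\varepsilon$ they form an $\varepsilon$-certificate. The method evaluates*
$$O\big(N^{1/2-1/q}\,\ell^{\,q+2}\big)\ \text{gradients}\qquad\text{and}\qquad O(\ell^3)\ \text{Hessians}$$
*of $k$. In particular, $O(N^{(1-\theta)/2}\ell^{\,2+2/\theta})$ evaluations suffice.*

**Remark 3.2.** Between evaluations the method uses linear algebra and Gaussian sampling, and it finds saddle points over $C_1\times C_2$ of explicit, strongly convex–concave *quadratic* kernels. The number of these quadratic problems obeys the same bound as the number of gradients. They are assumed to be solved exactly, and their cost depends on the cones.

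**Remark 3.3.** Convex quadratics are $\theta$-bonvex for every $\theta$. Braverman et al. [5] proved that any randomized method using gradients alone needs $\Omega(n/(\log^2n\log\log n))$ evaluations to minimize quadratics of condition number $O(n^2)$ to inverse polynomial accuracy. Thus the Hessians in Theorem 3.2 cannot be dispensed with.

### 3.2. Auxiliary results

In this subsection (A1)–(A3) hold, and $\ell$ is any number with $\ell\geqslant1+\log(N\Lambda)$. We write $h=h_0$ and $\|\cdot\|=\|\cdot\|_0$, and $\|\cdot\|_*$ for the dual norm. A gradient or Hessian of $h$ costs two evaluations of the same kind for $k$. By (A2) and (A3),
$$e^{-K\ell}|v|\leqslant\|v\|\leqslant e^{K\ell}|v|.\tag{3.1}$$
For $A\geqslant1$, a positive definite matrix $P$ is called *$A$-dominant* if $\|v\|^2\leqslant A\,P[v]$ for all $v$. Equivalently, $P^{-1}[\xi]\leqslant A\|\xi\|_*^2$ for all $\xi$.

The first lemma uses an accelerated splitting of the kind found in [8,9]. Its iterates have to be kept in a region where (2.5) applies.

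**Lemma 3.1.** *Let $P$ be $A$-dominant, let $\mathcal B$ be a given maximal monotone operator, and let $w^*$ solve*
$$0\in\nabla h(w)+Pw+\mathcal B(w).$$
*Suppose that $\|w^*\|\leqslant R$ and $|w^*|_P\leqslant R$. For $0<\delta\leqslant1/2$, a point $v$ with $|v-w^*|_P\leqslant\delta$ can be found with $O(\sqrt A\log(1/\delta))$ gradients of $h$.*

**Proof.** Let $\alpha=1/(K_1\sqrt A)$, where $K_1\geqslant1$ is chosen below. Start from $w=v=0$ and iterate
$$\bar w=\frac{w+\alpha v}{1+\alpha},\qquad0\in\frac1\alpha P(v^+-v)+\nabla h(\bar w)+Pv^++\mathcal B(v^+),\qquad w^+=\frac{w+\alpha v^+}{1+\alpha}.$$
Put $g=D_h(\cdot,w^*)$ and $E=g(w)+\frac12P[v-w^*]$. Initially $E\leqslant K_0$ for a constant $K_0$, by (2.5). Monotonicity of $\mathcal B$ gives
$$(v^+-w^*)^{\mathrm T}\{P(v^+-v)+\alpha\nabla g(\bar w)+\alpha P(v^+-w^*)\}\leqslant0.\tag{3.2}$$

Suppose $E\leqslant K_0$. The constants $K$ in this paragraph do not depend on $K_1$. We have $|v-w^*|_P\leqslant K$, and $\|w-w^*\|\leqslant K$ by (2.5). Dominance gives $\alpha\|v-w^*\|\leqslant K$. Hence $\|\bar w\|\leqslant K$, so that $\|\nabla g(\bar w)\|_*\leqslant K$ and $\alpha|\nabla g(\bar w)|_{P^{-1}}\leqslant K$. By (3.2),
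$$|v^+-w^*|_P\leqslant|v-w^*|_P+\alpha|\nabla g(\bar w)|_{P^{-1}}\leqslant K,$$
and so $\|w^+\|\leqslant K$. Therefore $\nabla^2h\preceq KAP$ on the segment $[\bar w,w^+]$. Choose $K_1$ so that $KA\leqslant\alpha^{-2}$.

Since $w^+-\bar w=\alpha(v^+-v)/(1+\alpha)$, Taylor's formula and the convexity of $g$ yield
$$\begin{aligned}(1+\alpha)g(w^+)&\leqslant(1+\alpha)g(\bar w)+\nabla g(\bar w)^{\mathrm T}\{w-\bar w+\alpha(v^+-\bar w)\}+\tfrac12P[v^+-v]\\&\leqslant g(w)+\alpha\nabla g(\bar w)^{\mathrm T}(v^+-w^*)+\tfrac12P[v^+-v].\end{aligned}$$
By (3.2), the last two terms add up to at most $\frac12P[v-w^*]-(\frac12+\alpha)P[v^+-w^*]$. Thus $(1+\alpha)E^+\leqslant E$. After $t$ steps, $P[v-w^*]\leqslant2K_0(1+\alpha)^{-t}$. □

The next lemma is the central step. It approximates the unknown norm by an ellipsoid using few Hessians. The contraction in its proof resembles the iteration for Lewis weights in [10], and the smoothing effect of a random linear term is familiar from [1].

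**Lemma 3.2.** *There is a constant $K_2$ such that, for $A=K_2N^{1-2/q}$, the following holds. With $O(\ell^2)$ Hessians and $O(\sqrt A\,\ell^3)$ gradients, one can find a block diagonal matrix $P$ that satisfies, with probability at least $1-e^{-\ell}$,*
$$A^{-1}\|v\|^2\leqslant P[v]\leqslant K\|v\|^2\quad\text{for all }v.\tag{3.3}$$

**Proof.** By (3.1), the matrix $P_0=e^{K\ell}I$ is $A$-dominant. We describe one round of updating an $A$-dominant matrix $P$.

For $\zeta\in R^N$ let $w(\zeta)$ be the solution of
$$\nabla h(w)+Pw=\zeta,$$
and put $X(\zeta)=\nabla^2h(w(\zeta))+P$. The Jacobian of $w(\cdot)$ is $X(\zeta)^{-1}$. Multiplying the equation by $w$ gives
$$h(w(\zeta))+\tfrac12P[w(\zeta)]\leqslant\tfrac12P^{-1}[\zeta].\tag{3.4}$$

Let $\zeta$ be Gaussian with mean $0$ and covariance $P/N$, so that $\mathbb EP^{-1}[\zeta]=1$. We claim that, if $K_2$ is large enough,
$$\mathbb E\,X(\zeta)^{-1}[\xi]\leqslant A/50\quad\text{whenever }\|\xi\|_*=1.\tag{3.5}$$
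Fix such a $\xi$ and put $a^2=P^{-1}[\xi]\leqslant A$. Write $\zeta=\zeta'+s\xi$ with $s=\xi^{\mathrm T}P^{-1}\zeta/a^2$. Then $s$ is Gaussian with variance $\sigma^2=1/(Na^2)$ and is independent of $\zeta'$. Moreover $P^{-1}[\zeta]=P^{-1}[\zeta']+a^2s^2$.

By Markov's inequality, the event
$$P^{-1}[\zeta']\leqslant200,\qquad|s|\leqslant15\sigma$$
fails with probability less than $1/100$. Since $X^{-1}\preceq P^{-1}$, its complement contributes at most $A/100$ to (3.5).

Now fix $\zeta'$ with $P^{-1}[\zeta']\leqslant200$, and let $w_\pm=w(\zeta'\pm15\sigma\xi)$. By (3.4) and (2.4), $\|w_\pm\|\leqslant K$. Hence (2.5) gives
$$c\|w_+-w_-\|^q\leqslant(\nabla h(w_+)-\nabla h(w_-))^{\mathrm T}(w_+-w_-)\leqslant30\sigma\|w_+-w_-\|.$$
It follows that
$$\int_{-15\sigma}^{15\sigma}X(\zeta'+s\xi)^{-1}[\xi]\,ds=\xi^{\mathrm T}(w_+-w_-)\leqslant K\sigma^{1/(q-1)}.$$
The density of $s$ is at most $1/\sigma$. So the event contributes at most
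$$K\sigma^{-\frac{q-2}{q-1}}\leqslant K(NA)^{\frac{q-2}{2q-2}}\leqslant KK_2^{1/2}N^{1-2/q}.$$
Here $K$ does not depend on $K_2$. Taking $K_2\geqslant(100K)^2$ proves (3.5).

Draw $\zeta_1,\dots,\zeta_J$ independently from this Gaussian law conditioned on $P^{-1}[\zeta]\leqslant2$, an event of probability at least $1/2$. Let $X_j=X(\zeta_j)$ and $\Sigma=\mathbb EX_j^{-1}$. By (3.5), $\Sigma[\xi]\leqslant(A/25)\|\xi\|_*^2$. The matrices
$$Y_j=\big(I+\Sigma^{-1/2}X_j^{-1}\Sigma^{-1/2}\big)^{-1}$$
satisfy $0\preceq Y_j\preceq I$ and $Y_j\preceq\Sigma^{1/2}X_j\Sigma^{1/2}$. Matrix inversion is operator convex, so $\mathbb EY_j\succeq I/2$. By (2.6), except with probability $Ne^{-J/16}$,
$$\frac1J\sum_jX_j\succeq\frac14\Sigma^{-1}.\tag{3.6}$$

By (3.4), Lemma 3.1 applies with the constant operator $\mathcal B=-\zeta_j$. With $O(\sqrt A\,\ell)$ gradients it gives $\hat w_j$ such that $|\hat w_j-w(\zeta_j)|_P\leqslant e^{-K\ell}$. By dominance, (3.1) and (A3), this accuracy can be chosen so that
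$$\|\hat w_j-w(\zeta_j)\|\leqslant1,\qquad|\nabla^2h(\hat w_j)-\nabla^2h(w(\zeta_j))|\leqslant\frac1{2\Lambda}.$$
Then $\nabla^2h(\hat w_j)+P\succeq X_j/2$ by (A2). The update is
$$P^+=\frac12P+\frac1{2J}\sum_j\nabla^2h(\hat w_j).$$
If (3.6) holds, then $P^+\succeq\Sigma^{-1}/16$, so $P^+$ is again $A$-dominant. Also, by (2.5),
$$P^+[v]\leqslant\tfrac12P[v]+K\|v\|^2.$$
In view of (3.1), the upper bound in (3.3) holds after $O(\ell)$ rounds. A choice $J=O(\ell)$ makes the total failure probability at most $e^{-\ell}$. The result is block diagonal because $P_0$ and $\nabla^2h$ are. □

We next control the coupling between the variables. Let $Q$ be the $n\times m$ matrix $\nabla_{xy}k(0)$, and define the skew-symmetric map $B(x,y)=(Qy,-Q^{\mathrm T}x)$.

**Lemma 3.3.** *If $\|z\|\leqslant R$, then $\|T(z)-T(0)-Bz\|_*\leqslant K\ell$.*

**Proof.** We may assume that $k(0)=0$ and $\nabla k(0)=0$. Fix $(x,y)$ of norm at most $R+1$, and put
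$$g(s,t)=k(sx,ty)-k(sx,0)-k(0,ty),\qquad0\leqslant s,t\leqslant1.$$
By Lemma 2.2(i), $|g_{ss}|\leqslant K$ and $|g_{tt}|\leqslant K$. As $g$ vanishes on both axes,
$$|g(2s,t)-2g(s,t)|\leqslant Ks^2,\qquad|g(s,2t)-2g(s,t)|\leqslant Kt^2.$$
Hence $|g(2s,2s)-4g(s,s)|\leqslant3Ks^2$ for $s\leqslant1/2$. Summing over dyadic scales gives
$$|g(1,1)-4^jg(2^{-j},2^{-j})|\leqslant Kj.$$
The second term is the mean of $g_{st}$ over $[0,2^{-j}]^2$. By (A3) and (3.1), it differs from $x^{\mathrm T}Qy$ by at most $2^{-j}e^{K\ell}$.

Choose $j=O(\ell)$ so that this error is at most $1$. Together with (2.4), this shows that $\tilde k(x,y)=k(x,y)-x^{\mathrm T}Qy$ satisfies $|\tilde k|\leqslant K\ell$ on the ball of radius $R+1$. The function $\tilde k$ is convex–concave. So, for $\|z\|\leqslant R$ and $\|(a,b)\|\leqslant1$,
$$(T(z)-Bz)^{\mathrm T}(a,b)\leqslant\tilde k(x+a,y)-\tilde k(x,y+b)\leqslant2K\ell.\qquad\square$$

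The last lemma is a mirror descent [21] in which the kernel supplies its own regularizer and the bilinear part is treated implicitly.

**Lemma 3.4.** *Let $Z$ be closed and convex, and let $z^*\in Z$ satisfy $T(z^*)^{\mathrm T}(z-z^*)\geqslant0$ for all $z\in Z$. Suppose that $\|z^*\|\leqslant1$ and that $P$ satisfies* (3.3)*. For each fixed $\kappa\in(0,1)$, a point $z$ with $\|z-z^*\|\leqslant\kappa$ can be found with one Hessian and $O_\kappa(\sqrt A\,\ell^{\,q+1})$ gradients.*

**Proof.** Let $\varphi(z)=h(z)+\frac12P[z]$. By (3.3), both estimates (2.5) hold for $\varphi$. Start from $z_0=0$. Given $z_t$, let $\tilde z$ solve
$$0\in\nabla\varphi(\tilde z)-\nabla\varphi(z_t)+\beta\{T(z_t)+B(\tilde z-z_t)\}+N_Z(\tilde z),\tag{3.7}$$
where $N_Z$ is the normal cone and $\beta=c_2\ell^{-q}$. The point $z_{t+1}$ will be an approximation of $\tilde z$.

Put $E_t=D_\varphi(z^*,z_t)$, and choose a constant $K_0\geqslant1$ with $E_0\leqslant K_0$. Suppose $E_t\leqslant K_0$. Lemma 2.1(i) and (2.5) give $\|z_t\|\leqslant K$. With $U=T-B$, Lemma 3.3 then gives $\|U(z_t)-U(z^*)\|_*\leqslant K\ell$.

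Test (3.7) against $z^*$, and use $T(z^*)^{\mathrm T}(\tilde z-z^*)\geqslant0$ and the skew symmetry of $B$. We obtain
$$\begin{aligned}D_\varphi(z^*,\tilde z)+D_\varphi(\tilde z,z_t)-E_t&\leqslant-\beta(U(z_t)-U(z^*))^{\mathrm T}(\tilde z-z^*)\\&\leqslant-\beta(T(z_t)-T(z^*))^{\mathrm T}(z_t-z^*)+K\beta\ell\|\tilde z-z_t\|.\end{aligned}$$
By (2.3), Lemma 2.2(iii) and (2.5),
$$(T(z_t)-T(z^*))^{\mathrm T}(z_t-z^*)\geqslant c\|z_t-z^*\|^q\geqslant c_1E_t^{q/2}.$$
With $s=\|\tilde z-z_t\|$ we have $D_\varphi(\tilde z,z_t)\geqslant c\min\{s^q,s\}$. For small $c_2$, the maximum of $K\beta\ell s-c\min\{s^q,s\}$ over $s\geqslant0$ is at most $K(\beta\ell)^{q/(q-1)}=K\beta c_2^{1/(q-1)}$. Therefore
$$D_\varphi(z^*,\tilde z)\leqslant E_t-c_1\beta E_t^{q/2}+K\beta c_2^{1/(q-1)},$$
where $c_1$ and $K$ do not depend on $c_2$.

Fix $\nu\in(0,1/2]$. Choose $c_2$ so that $c_1\beta\leqslant1$ and the last term is at most $c_1\beta\nu^{q/2}/4$. Then $D_\varphi(z^*,\tilde z)\leqslant K_0+1$, so $\|\tilde z\|\leqslant K$ and $|\tilde z|_P\leqslant K$. Hence Lemma 3.1 applies to (3.7). By (2.5), the function $D_\varphi(z^*,\cdot)$ is $K$-Lipschitz in $\|\cdot\|$ near $\tilde z$. So $O_\nu(\sqrt A\,\ell)$ gradients give a point $z_{t+1}$ with
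$$E_{t+1}\leqslant E_t-c_1\beta\big(E_t^{q/2}-\tfrac12\nu^{q/2}\big).$$

If $E_t\geqslant\nu$, then $E_t$ decreases by at least $c_1\beta\nu^{q/2}/2$. If $E_t<\nu$, then $E_{t+1}\leqslant2\nu$. Thus $E_t\leqslant K_0$ throughout, and $E_t\leqslant2\nu$ for all $t$ beyond a bound $O_\nu(\ell^q)$. For small $\nu$, (2.5) then gives $\|z_t-z^*\|\leqslant\kappa$. □

### 3.3. Proof of Theorem 3.2

Let $Z=C_1\times C_2$. By (A2) and (2.3), $T$ is strongly monotone with modulus $\Lambda^{-1}$. Hence there is a unique $z^*\in Z$ with $T(z^*)^{\mathrm T}(z-z^*)\geqslant0$ on $Z$. Taking $z=0$ gives $|z^*|\leqslant\Lambda|T(0)|\leqslant\Lambda^2$.

We maintain a point $u\in R^N$ and a level $\lambda$ such that
$$h_u(\pm(z^*-u))\leqslant\lambda.\tag{3.8}$$
This implies $|u-z^*|^2\leqslant2\Lambda\lambda$. By (A3), it holds initially with $u=0$ and $\lambda=e^{K\ell}$. We halve $\lambda$ until $2\Lambda\lambda\leqslant\delta^2$, where $\delta=e^{-K_3\ell}$ and $K_3$ is fixed below. This takes $O(\ell)$ stages.

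At each stage the kernel $k(u+\cdot)/\lambda$ satisfies (A1)–(A3), with $e^{K\ell}$ in place of $\Lambda$. In its norm, (3.8) reads $\|z^*-u\|\leqslant1$. Apply Lemmas 3.2 and 3.4 to this kernel and the set $Z-u$, with a large constant multiple of $\ell$ in place of $\ell$. They give $u'$ with $\|u'-z^*\|\leqslant\kappa$. By Lemma 2.2(ii),
$$h_{u'}(\pm(z^*-u'))\leqslant K\kappa^2\lambda\leqslant\lambda/2$$
for a small constant $\kappa$. So (3.8) is restored at the level $\lambda/2$. The total failure probability is at most $\varepsilon$, and the stages together use the stated numbers of evaluations.

It remains to construct the certificate. For the final $u$, let $z=(x,y)$ be the Euclidean projection of $u-T(u)$ onto $Z$. Put $w=(w_1,w_2)=z-u+T(u)$. Then
$$-w_i\in C_i^\star,\qquad x^{\mathrm T}w_1=0,\qquad y^{\mathrm T}w_2=0.\tag{3.9}$$
Define $(r,p)$ by $\theta S(z)(r,p)=w-T(z)$. This means that
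$$\nabla_xk(z)+\theta\nabla_{xx}k(z)r=w_1,\qquad\nabla_yk(z)+\theta\nabla_{yy}k(z)p=-w_2.$$
By (3.9), both solutions are feasible, and
$$F(x,y,p)-G(x,y,r)=\tfrac\theta2S(z)[(r,p)]\leqslant\frac\Lambda{2\theta}|w-T(z)|^2.$$

Applied to $z^*$ instead of $u$, the construction gives $z^*$ and $T(z^*)$. The projection is nonexpansive. Hence $|u-z^*|\leqslant\delta$ and (A3) give $|w-T(z)|\leqslant e^{K\ell}\delta$, with $K$ independent of $K_3$. For large $K_3$ the gap is at most $\varepsilon$. □

**Corollary 3.1.** *Assume only* (A1) *and* (A3)*. With the same evaluation bounds and probability at least $1-\varepsilon$, one can find $(x,y)\in C_1\times C_2$ such that*
$$k(x,y')-k(x',y)\leqslant\varepsilon(1+|x'|^2+|y'|^2)\quad\text{for all }(x',y')\in C_1\times C_2.$$

**Proof.** The kernel $k+\frac\varepsilon2(|x|^2-|y|^2)$ satisfies (A1)–(A3) with $\Lambda+1/\varepsilon$ in place of $\Lambda$. Apply Theorems 3.2 and 3.1 to it. □

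## 4. Mond–Weir type second-order symmetric duality

The damped version of the second pair in [16] is as follows.

*Primal* (MP$_\theta$):
$$\begin{aligned}&\text{Minimize}&&L(x,y,p)=k(x,y)-\tfrac\theta2\nabla_{yy}k(x,y)[p]\\&\text{subject to}&&\text{the constraints of (WP}_\theta),\qquad y^{\mathrm T}\{\nabla_yk(x,y)+\theta\nabla_{yy}k(x,y)p\}\geqslant0.\end{aligned}$$

*Dual* (MD$_\theta$):
$$\begin{aligned}&\text{Maximize}&&M(u,v,r)=k(u,v)-\tfrac\theta2\nabla_{xx}k(u,v)[r]\\&\text{subject to}&&\text{the constraints of (WD}_\theta),\qquad u^{\mathrm T}\{\nabla_xk(u,v)+\theta\nabla_{xx}k(u,v)r\}\leqslant0.\end{aligned}$$

**Theorem 4.1** (*Weak duality*). *If $k$ is $\theta$-bonvex, then $L(x,y,p)\geqslant M(u,v,r)$ for all feasible solutions.*

**Proof.** The additional constraints give $L\geqslant F$ and $G\geqslant M$. Apply Theorem 3.1. □

**Theorem 4.2** (*Computational advantage*). *Under* (A1)–(A3)*, the points returned in Theorem 3.2 are feasible for* (MP$_\theta$) *and* (MD$_\theta$)*. With probability at least $1-\varepsilon$ they satisfy $L-M\leqslant\varepsilon$.*

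**Proof.** By (3.9), both additional constraints hold with equality. Hence $L=F$ and $M=G$ at these points. □

## 5. Lower bounds

In this section one evaluation returns the value and all derivatives of $k$ at a chosen point. Computation between evaluations is unrestricted. The proof uses a chain with flat links, as in [24], and a radial term that masks the chain far from the origin, an idea used in [7]. Here both must be made compatible with (2.2) for $\theta$ arbitrarily close to $1$.

**Theorem 5.1** (*Lower bounds*). *Let $0<\theta<1$, $n\geqslant18$, $m=1$, $C_1=R^n$, $C_2=R$ and $0<\varepsilon\leqslant1/2$. Let $\log\Lambda\geqslant K(1-\theta)^{-1}\log n$, with $K$ sufficiently large. Consider methods that find an $\varepsilon$-certificate for every $C^\infty$ kernel satisfying* (A1)–(A3) *with $q=2/\theta$.*

(i) *A deterministic method needs at least $\lfloor n/2\rfloor$ evaluations in the worst case.*

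(ii) *For $n\geqslant n_0(\theta)$, a randomized method with success probability at least $1/2$ needs at least $c_\theta(n/\log n)^{\kappa(\theta)}$ evaluations in the worst case, where $c_\theta>0$ and*
$$\kappa(\theta)=\frac{\log(1/\theta)}{3\log(1/\theta)+48}\geqslant\frac{1-\theta}{51}.$$

**Proof.** We take $k(x,y)=f(x)-y^2/2$. By Theorem 3.1, an $\varepsilon$-certificate contains a point $x$ with $f(x)\leqslant\min f+\varepsilon$. Put $\gamma=\frac16\log(1/\theta)$.

*A criterion.* Let $g$ be convex and $a\in(0,1]$. Suppose that for all $u,v$ there is $b\geqslant0$ with
$$\nabla^2g(u+sv)[v]\geqslant a\min\{1,|1-bs|\}^\gamma\,\nabla^2g(u)[v],\qquad0\leqslant s\leqslant1.\tag{5.1}$$
We have
$$\int_0^12(1-s)\log^+\frac1{|1-bs|}\,ds\leqslant4,$$
since the integral is at most $1/2$ for $b\leqslant1$ and at most $4/b$ for $b>1$. Taylor's formula and Jensen's inequality therefore show that $g$ is $ae^{-4\gamma}$-bonvex.

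Call a positive function $\omega$ a *weight* if it is a nondecreasing function of $|x|$ and $\omega(sx)\geqslant s^\gamma\omega(x)$ for $0\leqslant s\leqslant1$. If $\omega I\preceq\nabla^2g\preceq a^{-1}\omega I$ for a weight $\omega$, then (5.1) holds. One takes $b=|v|/|u|$, or $b=0$ when $u=0$.

*The functions.* Let $J$ be an integer with $9\leqslant J\leqslant n/2$, and set
$$\rho=3J^{3/2},\qquad\mu=\frac1{72J^2(2+2^{\gamma/2})},\qquad\delta=\frac{\mu^{1/\gamma}}e.$$
Choose a smooth even function $\omega$ on $R$ with $\omega=\mu$ on $[0,\delta]$, $\omega=1$ on $[1,\infty)$ and $0\leqslant t\omega'(t)\leqslant\gamma\omega(t)$. This is possible because $\gamma\log(1/\delta)>\log(1/\mu)$, and $\omega$ is a weight.

Define $\psi$ by $\psi''=\omega-\mu$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ is even and convex, and it vanishes on $[-\delta,\delta]$. Moreover $\psi''\leqslant1$, $|\psi'''|\leqslant\gamma/\delta$ and $\psi(2)\geqslant1/4$.

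For orthonormal vectors $a_1,\dots,a_J$, put $t_0=3J$ and $t_i=a_i^{\mathrm T}x$. Define
$$\Phi(x)=\sum_{i=1}^J\psi(t_{i-1}-t_i),\qquad W(x)=\frac{\rho^2}{2+\gamma}\Big(1+\frac{|x|^2}{\rho^2}\Big)^{1+\gamma/2}.$$
With the weight $\Omega(x)=(1+|x|^2/\rho^2)^{\gamma/2}$, we have $\Omega I\preceq\nabla^2W\preceq(1+\gamma)\Omega I$. By the criterion, $W$ and $\psi(t)+\mu t^2/2$ are $e^{-5\gamma}$-bonvex. The quadratic $2\mu|x|^2-\frac\mu2\sum_i(t_{i-1}-t_i)^2$ is convex. Hence
$$\bar f=\Phi+2\mu|x|^2+\mu W$$
is $e^{-5\gamma}$-bonvex.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\rho_1\geqslant\rho$ let
$$f(x)=\chi(|x|/\rho_1)\Phi(x)+2\mu|x|^2+\mu W(x).$$
We have $|\nabla^2\Phi|\leqslant4$, $|\nabla\Phi|=O(|x|+J)$ and $\Phi=O((|x|+J)^2)$, with absolute constants. So $|\nabla^2(f-\bar f)|\leqslant K_4$ for an absolute constant $K_4\geqslant1$, and $f=\bar f$ on $|x|\leqslant\rho_1$.

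Put $\tau=\tanh(\gamma/2)$ and determine $\rho_1$ by
$$\mu(\rho_1/\rho)^\gamma=(2+\gamma)K_4/\tau.$$
Then $(1-\tau)\nabla^2\bar f\preceq\nabla^2f\preceq(1+\tau)\nabla^2\bar f$ everywhere. As $(1-\tau)/(1+\tau)=e^{-\gamma}$, the function $f$ is $\theta$-bonvex. The derivative bounds above give (A2) and (A3) whenever $\Lambda\geqslant Kn^2/\delta$. This follows from the hypothesis on $\Lambda$, because $\gamma\geqslant(1-\theta)/6$.

*Uninformative points.* At $x=3J\sum_ia_i$ we have $\Phi=0$ and $|x|=\rho$. Hence
$$\min f\leqslant\mu\rho^2(2+2^{\gamma/2})=J/8.$$
Call $x$ *$i$-blind* if $|x|>2\rho_1$, or if $|a_j^{\mathrm T}x|<\delta/2$ for all $j\geqslant i$. Let $f_i$ be obtained from $f$ by keeping only the first $i$ terms of $\Phi$. It depends only on $a_1,\dots,a_i$, and $f=f_i$ near every $i$-blind point.

Let $x$ be $J$-blind. If $|x|\leqslant\rho_1$, convexity of $\psi$ gives $f(x)\geqslant J\psi(3-t_J/J)\geqslant J/4$. If $|x|>\rho_1$, then $f(x)\geqslant\mu W(x)\geqslant\rho^2\geqslant J/4$. In both cases $f(x)>\min f+\varepsilon$.

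Run a method that makes $J-1$ evaluations, answering its $i$th query $x_i$ according to $f_i$. Let $x_J$ be its output. Then $x_i$ depends only on $a_1,\dots,a_{i-1}$ and on the random choices of the method. If each $x_i$ is $i$-blind, this run is also the run on $f$, and the method fails.

(i) Take $J=\lfloor n/2\rfloor$. Choose each $a_i$ orthogonal to $a_1,\dots,a_{i-1}$ and $x_1,\dots,x_i$, which is possible since $2i-1<n$. Then each $x_i$ is $i$-blind.

(ii) Choose $a_1,\dots,a_J$ as a uniformly random orthonormal system. Condition on $a_1,\dots,a_{i-1}$ and on the choices of the method. Each $a_j$ with $j\geqslant i$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$. If $|x_i|\leqslant2\rho_1$, the usual bound for spherical caps gives
$$\Pr\{|a_j^{\mathrm T}x_i|\geqslant\delta/2\}\leqslant2\exp\Big(-\frac{n\delta^2}{64\rho_1^2}\Big).$$
Now $\rho_1^2/\delta^2\leqslant K_\theta J^{3+8/\gamma}$ for a constant $K_\theta$, and $3+8/\gamma=1/\kappa(\theta)$. Take $J=\lceil c_\theta(n/\log n)^{\kappa(\theta)}\rceil$ with $c_\theta$ small. For large $n$, the union bound over the pairs $(i,j)$ is less than $1/2$. So the method fails with probability greater than $1/2$ on some instance. □

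**Corollary 5.1.** *In the setting of Theorem 5.1, take $\theta=1-1/\log n$, $\Lambda=\exp(K\log^2n)$ and $\varepsilon=1/2$. A randomized second-order method succeeds with probability at least $1/2$ using $O(\log^8n)$ evaluations. Every deterministic method, of any order, needs $\lfloor n/2\rfloor$.*

**Proof.** Here $\theta\geqslant1/2$, so the constants in Theorems 3.2 and 5.1(i) are absolute. Also $N^{(1-\theta)/2}=O(1)$ and $\ell^{\,2+2/\theta}=O(\log^8n)$. □

**Remark 5.1.** For fixed $\theta<1$ and polynomial conditioning and accuracy, the exponent of the randomized complexity lies between $\kappa(\theta)$ and $(1-\theta)/2$. As $\theta\to0$ these tend to $1/3$ and $1/2$. We have not closed this gap. No complexity bound is claimed for $\eta$-bonvex kernels with an arbitrary $\eta$.

## 6. Examples

(i) Let $k$ be a polynomial of degree at most $d\geqslant2$ that is convex–concave on $R^n\times R^m$. Every convex polynomial $f$ of degree at most $d$ satisfies
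$$D_f(x,u)\geqslant\frac1{4d^2}\nabla^2f(u)[x-u],$$
by Ahmadi et al. [2], in the form given in [22, Lemma 2.1]. So $k$ is $\theta$-bonvex with $\theta=1/(2d^2)$.

The polynomial $g(t)=D_f(u+tv,u)$ lies between $0$ and $g(s)$ on $[0,s]$. Chebyshev's bound on the growth of a polynomial outside an interval gives $g(1)\leqslant(4/s)^dg(s)$. Thus $k$ has growth order $d$. Corollary 3.1, and Theorems 3.2 and 4.2 when (A2) holds, apply with $O_d(N^{1/2-1/d}\ell^{\,d+2})$ gradients.

(ii) Let $d\geqslant2$ be real. Let each of $f_1(x)$ and $f_2(y)$ be the sum of $\frac12|\cdot|^2$ and finitely many terms $(1+|A_i\cdot{}-b_i|^2)^{d/2}$. By the computation for $W$ in Section 5, both are $e^{-5(d-2)}$-bonvex. For any matrix $Q$ and unit vectors $a,b$, consider
$$k(x,y)=f_1(x)-f_2(y)+x^{\mathrm T}Qy+\tfrac12\sin(a^{\mathrm T}x)\sin(b^{\mathrm T}y).$$
The blocks of $S$ lie between $\frac12$ and $\frac32$ times the Hessians of $f_1$ and $f_2$. So (A1)–(A3) hold with $\theta=\frac13e^{-5(d-2)}$ and a suitable $\Lambda$. The method needs no access to the individual terms.

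(iii) Convexity alone does not justify the undamped pair. In the example of [16, Section 5], where $k=x_1^2+x_2^2-e^{y_1}-e^{y_2}$, the points $x=0$, $y=(t,t)$, $p=(-t,-t)$ are primal feasible. Their objective value is $(-2+2t-t^2)e^t$, which tends to $-\infty$ as $t\to\infty$. That primal problem is therefore unbounded, although its value is given there as $-2$.
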